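\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, booktabs}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\def\EE{\mathbb E}
\def\To{\Rightarrow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Recycling the Rounding Error: \\
Exact Sampling of Rational Distributions \\
near Entropy in Expected Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $D$ be a distribution on $n$ outcomes whose masses have common denominator
$m$. Recent algorithms turn fair coin tosses into an exactly iid sequence of
$D$-samples at $H(D)+\varepsilon$ tosses per sample, and the best of them use
memory logarithmic in $1/\varepsilon$. They pay for a small $\varepsilon$ with
time, because every sample involves arithmetic on numbers with
$\Omega(\log(1/\varepsilon))$ bits.

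We show that this cost is avoidable. Number the outcomes by decreasing mass.
After a one-time setup, our sampler uses $H(D)+\varepsilon$ tosses and
$O(H(D)+1)$ bit operations per sample, both in amortized expectation, and it
never exceeds $O(n\log m+\log(1/\varepsilon))$ bits of memory. Here a random
access is charged the length of its address. The time bound is optimal up to
an absolute constant. For each fixed rational $D$, random access is not
needed: an ordinary multitape Turing machine prints $t$ exact samples in
$O(t)$ expected steps and $O(\log t)$ space, using $tH(D)+O(\log t)$ expected
tosses.
\end{abstract}

\section{Introduction}

An exact sampler for a discrete distribution $D$ spends three resources: coin
tosses, memory, and time. Each sample needs $H(D)$ tosses on average. It also
needs $\Omega(H(D)+1)$ steps, since the tosses must be read and the sample
must be printed. The decision trees of Knuth and Yao \cite{KY76} meet the time
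bound, but they may exceed the entropy bound by almost two tosses per sample.

Recycling shrinks this excess to any $\varepsilon>0$. Suppose that $D$ has $n$
outcomes and common denominator $m$. The main theorem of Shao and Wang
\cite{SW25} reaches $H(D)+\varepsilon$ tosses with
$O((n+1/\varepsilon)\log(m/\varepsilon))$ memory and
$O(\log(m/\varepsilon)^2/\varepsilon)$ operations per sample. Draper and Saad
\cite{DS26a} carry only $O(\log(m/\varepsilon))$ bits from one sample to the
next. Draper, Harris, and Saad \cite{DHS26} lower this to
$O(\log(1/\varepsilon))$, and Draper and Saad \cite{DS26b} prove that
$\Omega(\log(1/\varepsilon))$ bits are necessary already for
Bernoulli$(1/3)$.

The order of memory is thus understood, but the speed of the decision tree has
been lost. These recyclers multiply or divide their state at every sample, so
the lower bound on the size of the state also bounds their time from below.
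\emph{Must a sampler slow down as it approaches the entropy bound?}

It need not. Throughout, $D=(p_1,\dotsc,p_n)$ is given by $m$ and the integers
$mp_i$, with $n\geq2$ and $p_1\geq\dotsb\geq p_n>0$. Logarithms are binary.
Outcome $i$ is printed in binary; as $p_i\leq1/i$, this takes $O(H(D)+1)$
steps on average. A \emph{bit operation} is a step of a multitape Turing
machine that has a fair coin and a write-only output tape. For table lookups,
a head may \emph{jump} to a cell whose address is written in binary, at a cost
equal to the length of the address.

\begin{theorem}[main] \label{thm:main}
Let $D$ be as above, let $0<\varepsilon\leq1/2$, and put
$S\coloneqq n\log m+\log(1/\varepsilon)$. There is an algorithm that prints an
infinite sequence of independent samples, each with law exactly $D$, and never
uses more than $O(S)$ bits of memory. For every $t$, the first $t$ samples
cost, in expectation, at most
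\[
  t\,(H(D)+\varepsilon)+O(S) \text{ tosses}
  \qquad\text{and}\qquad
  O\bigl(t\,(H(D)+1)\bigr)+S^{O(1)} \text{ bit operations.}
\]
All implied constants are absolute.
\end{theorem}

Table~\ref{tab:recent} compares this with earlier work. The time per sample
has optimal order for every $D$, whatever $m$ and $\varepsilon$ are. The
memory is, up to a constant factor, the length of the input plus the term that
\cite{DS26b} shows to be necessary in the worst case. When $D$ is fixed, we
can remove both the jumps and the $\varepsilon$.

\begin{theorem} \label{thm:turing}
For every fixed rational $D$, some multitape Turing machine with a fair coin
and without jumps prints an infinite sequence of exact independent $D$-samples
at the following cost. For every $t\geq2$, the first $t$ samples take
$tH(D)+O(\log t)$ expected tosses, $O(t)$ expected steps, and at most
$O(\log t)$ work cells. The implied constants depend on $D$.
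\end{theorem}

For comparison, \cite{DHS26} obtains a loss of $O(\log t)$ tosses with
$\tilde O(\log t)$ time per sample. Two points delimit our gain. First,
\cite{DS26a,DHS26} allow the distribution to change from sample to sample,
whereas we preprocess a single $D$, as \cite{SW25} does. Second, the gain is
in bit complexity. If arithmetic on $\log(m/\varepsilon)$ bits is counted as
one step, then the alias sampler of \cite{DS26a} already takes constant time.

Section~\ref{sec:background} reviews earlier recyclers and outlines ours.
Section~\ref{sec:bank} builds a slow recycler that loses almost nothing, and
Section~\ref{sec:wheel} builds a fast sampler that seldom calls it.
Sections~\ref{sec:proof} and~\ref{sec:turing} prove Theorems~\ref{thm:main}
and~\ref{thm:turing}.

\begin{table}
\centering
\caption{Exact samplers for a rational $D$. Entropy and time are amortized
expectations per sample, and space includes the description of $D$. The row of
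\cite{DS26a} assumes precomputed prefix sums and schoolbook arithmetic. That
of \cite{DHS26} assumes a quasilinear-time cdf oracle, and its temporary space
is bounded in expectation.}
\label{tab:recent}
\bigskip
\small
\begin{tabular}{cccc}
\toprule
Reference & Entropy & Space & Time \\
\midrule
\cite{KY76} & $H(D)+2$ & $O(mn\log n)$ & $O(H(D)+1)$ \\
\cite{DS25} & $H(D)+2$ & $O(n\log(n)\log(m))$ & $O(H(D)+1)$ \\
\cite{SW25} & $H(D)+\varepsilon$ & $O((n+1/\varepsilon)\log(m/\varepsilon))$
  & $O(\log(m/\varepsilon)^2/\varepsilon)$ \\
\cite{DS26a} & $H(D)+\varepsilon$ & $O(n\log m+\log(1/\varepsilon))$
  & $O(\log(m)\log(m/\varepsilon))$ \\
\cite{DHS26} & $H(D)+\varepsilon$ & $O(n\log m+\log(1/\varepsilon))$
  & $\tilde O(\log(n)\log(n/\varepsilon))$ \\
\midrule
Theorem~\ref{thm:main} & $H(D)+\varepsilon$
  & $O(n\log m+\log(1/\varepsilon))$ & $O(H(D)+1)$ \\
\bottomrule
\end{tabular}
\end{table}

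\section{Recyclers and Their Precision} \label{sec:background}

\subsection{Recycling uniform leftovers}

Let $Z$ be uniform on $M$ values. To sample $D$, cut the range into pieces of
lengths $\lfloor M/m\rfloor mp_i$, report the piece that contains $Z$, and
reject if there is none. The position of $Z$ within its piece is uniform and
can be used again. Shao and Wang \cite{SW25} collect such positions in a large
integer and periodically turn it back into tosses. Draper and Saad
\cite{DS26a} keep a uniform state alive from one sample to the next.

In both methods the pattern of rejections is forgotten. To make its entropy at
most $\varepsilon$ per sample, one works with $\Omega(\log(1/\varepsilon))$
bits of precision. Batching \cite{KS22} and the interval algorithm \cite{HH97}
use still longer numbers.

Fast samplers with low entropy cost are known for some related tasks. Horacsek
et al.\ \cite{HLSVZ26} sample product distributions with constantly many
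probes per output, up to a small statistical error. Bodini and Durand
\cite{BD26} sample words with prescribed letter counts in linear time, with an
entropy cost that is optimal to first order.

\subsection{Recycling the rounding error}

We do most of our arithmetic with only $O(\log S)$ bits. The rounding errors
are then of order $S^{-5}$, and their entropy may be far above $\varepsilon$,
so it cannot be forgotten. We record it in run-length counters. With
probability $O(S^{-5})$, a call passes a nonuniform leftover to a
high-precision recycler, which takes $O(S^5)$ steps. The large state demanded
by \cite{DS26b} is still present, but it is seldom touched.

Nonuniform leftovers need care, because the value of a recycled bit can be
correlated with its availability \cite[Footnote~1]{DS26a}. We use a stack and
arrange that no sampling decision depends on its height.

Several ingredients are borrowed. Popping a stack to sample and pushing onto
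it to return randomness is bits-back coding \cite{TBB19}. It rests on Duda's
asymmetric numeral systems (ANS), whose state $x$ has a law roughly
proportional to $1/x$ \cite{Dud14}. Ranges on a geometric grid go back to
Rissanen \cite{Ris76}, and states with evenly spaced information content are
discussed in \cite[Section~2.4]{DS26b}. We also use run lengths \cite{Gol66},
Tunstall parsing \cite{Tun67}, guide tables \cite{CA74}, and Peres's idea of
treating leftovers recursively \cite{Per92}. The main new steps are the
lossless repair (Lemma~\ref{lem:repair}), a sampler whose repair needs only
two counters per outcome (Lemma~\ref{lem:wheel}), and the overflow bound
(Lemma~\ref{lem:overflow}).

\subsection{Conventions}

From now on $S$ is any power of $16$ that is at least $n\log m$ and exceeds a
suitable constant. We prove Theorem~\ref{thm:main} with $2^{-S}$ in place of
$\varepsilon$. This suffices, as one can round the original $S$ up. Since
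$n\leq m$,
\begin{equation} \label{eq:nlogS}
  n\log S=n\log n+n\log(S/n)\leq2S.
\end{equation}

Some exact probabilities below are too long to store. Call an integer
\emph{accessible} if it has $S^{O(1)}$ bits, each computable in $S^{O(1)}$
time and $O(S)$ memory. A fraction is accessible if its numerator and
denominator are. Iterated sums, iterated products, differences, and
comparisons of binary integers are computable in logarithmic space; see
\cite{HAB02} for products. By recomputing input bits on demand, a
constant-depth formula in these operations, with $S^{O(1)}$ accessible inputs,
has an accessible value.

A coin with accessible bias $a/b$ can be tossed exactly. Reveal a uniform
integer $U$ with as many bits as $b$, from the top and without storing it,
until its comparisons with $a$ and $b$ are decided. Start over if $U\geq b$,
and otherwise report whether $U<a$. This takes $O(1)$ expected tosses,
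$S^{O(1)}$ expected time, and $O(S)$ memory in the worst case.

\section{A Bank to Recycle Nonuniform Leftovers} \label{sec:bank}

\subsection{Conversions}

The \emph{stack} is a word of $B=O(S)$ bits, where $B$ is fixed in
Section~\ref{sec:proof}. A \emph{pop} removes the first bit and appends a
fresh toss at the end. A \emph{push} prepends a bit and deletes the last one.

We toss lazily. Only a prefix of the word is stored, and the remaining bits
are tosses not yet made. The length of the prefix is the \emph{height}. A pop
makes an actual toss only at height $0$. A push deletes a stored bit only at
height $B$, and we call this an \emph{overflow}. Statements about the law of
the stack always concern the whole word.

The \emph{reservoir} consists of the stack and finitely many registers. Each
register has a prescribed law, and that of the stack is uniform. Let $\pi$ be
the product of these laws. A \emph{conversion} $\mu\To\nu$ is a procedure such
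that, if (argument, reservoir) has law $\mu\times\pi$ before the call, then
(result, reservoir) has law $\nu\times\pi$ after it. Its \emph{waste} is
\[
  \EE[\text{bits popped}-\text{bits pushed}]+H(\mu)-H(\nu).
\]
A conversion may also make \emph{private} tosses, which bypass the stack and
are counted separately.

To \emph{withdraw} $P$ is to convert a point mass into $P$. To \emph{deposit}
$P$ is to convert $P$ into a point mass. To \emph{serve} $P$ is to provide
both conversions; point masses are served trivially. Popping and pushing
$k\leq B$ bits serve the uniform law on $\{0,1\}^k$ with no waste. Relabeling
the argument by a bijection also has no waste.

\begin{lemma} \label{lem:rules}
Conversions can be combined in three ways.
\begin{itemize}
\item \emph{Sequence.} A conversion $\mu\To\nu$ followed by $\nu\To\xi$ is a
conversion $\mu\To\xi$. The wastes add.
\item \emph{Branch.} Let the argument be $(u,y)$, where $y$ has law $\mu_u$
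given $u$. Keeping $u$ and applying a conversion $\mu_u\To\nu_u$ to $y$ is a
conversion. Its waste is the average over $u$ of the wastes.
\item \emph{Register.} Given a conversion $\mu\times\lambda\To\nu\times\lambda$,
keep the second coordinate in an additional register with law $\lambda$. This
is a conversion $\mu\To\nu$ with the same waste.
\end{itemize}
\end{lemma}

\begin{proof}
The first rule is immediate. For the second, condition on $u$, which is
independent of the reservoir, and use the chain rule for entropy. In the
third, $H(\lambda)$ cancels.
\end{proof}

Registers that a conversion does not touch remain independent of everything
else. Several conversions may share a register, provided that none is called
while another holds that register as part of its argument.

All our procedures are built by these rules. Induction on the construction
therefore gives the following property.
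\begin{quote}
$(\star)$ Conditioned on being reached, each inner call receives its argument,
the stack, and the registers it uses with their prescribed product law.
\end{quote}
So we may add up expected wastes and expected costs call by call.

\subsection{An exact asymmetric numeral system}

Consider a family of laws $P$, each specified by $O(\log S)$ bits and
supported in $\{1,\dotsc,N\}$, where $N=S^{O(1)}$ is a power of two. Call the
laws \emph{tame} if their masses are accessible and their cdfs can be
evaluated to within $2^{-20S}$ in $O(S^4)$ steps and $O(S)$ memory, without
jumps. Put $G\coloneqq2^{6S}$.

\begin{lemma}[the bank] \label{lem:bank}
A family of tame laws can be served with one shared register, $O(S)$ memory,
and no jumps. Each call has the following properties.
\begin{itemize}
\item It pops or pushes a single string of $O(S)$ bits.
\item It takes $O(S^5)$ expected steps, and its waste is $O(S/G)$ in absolute
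value.
\item It makes $S^{O(1)}/G$ private tosses in amortized expectation.
\item It acts on the argument and the reservoir by a fixed deterministic rule,
except on an event of probability at most $1/G$, called a \emph{redraw}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M\coloneqq G^3$ and $L\coloneqq GM$. The register holds an integer
$x\in[L,2L)$ with law $\lambda(x)=1/(\Lambda x)$, where $\Lambda\geq1/2$ is
the normalizing constant.

Let $F$ be the cdf of $P$. Deterministically compute integers $\tilde F(i)$
within $1$ of $(M-3N)F(i)$, with no error at $i=0$ and $i=N$. Put
$s_i\coloneqq\tilde F(i)+3i$ and $a_i\coloneqq s_i-s_{i-1}$. These numbers are
computed on demand. They satisfy $s_0=0$, $s_N=M$, $a_i\geq1$, and
$|a_i/M-P_i|\leq5N/M\leq G^{-2}$.

\emph{The ANS step.} Write $x=gM+r$ with $0\leq r<M$, so that $G\leq g<2G$.
Find $i$ with $s_{i-1}\leq r<s_i$ by binary search, and let
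$y\coloneqq ga_i+r-s_{i-1}$. This maps $x$ bijectively to a pair $(i,y)$ with
$y\in[Ga_i,2Ga_i)$. Take $k\geq0$ with $2^ky\in[L,2L)$, pop a $k$-bit integer
$v$, and put $x'\coloneqq2^ky+v$.

For each $i$ and each $x'\in[L,2L)$, exactly one $k\geq0$ puts
$\lfloor x'/2^k\rfloor$ in $[Ga_i,2Ga_i)$. Hence every pair $(i,x')$ arises
exactly once. The step is a conversion $\lambda\To\mu$ without waste, where
$\mu(i,x')=\lambda(x)2^{-k}$. Run backwards, it is a conversion
$\mu\To\lambda$.

We want the law $\nu\coloneqq P\times\lambda$ instead of $\mu$. Both $x/M$ and
$x'/(2^ka_i)$ lie in $[g,g+1)$. So $\mu(i,x')=\theta\lambda(x')a_i/M$ with
$|\theta-1|\leq1/G$, and
\begin{equation} \label{eq:close}
  |\mu(i,x')-\nu(i,x')|
  \leq\lambda(x')\Bigl(\frac{a_i}{MG}+\frac1{G^2}\Bigr)
  \leq\frac2{\Lambda LG}.
\end{equation}
Summing the middle expression shows that the total variation distance $\eta$
between $\mu$ and $\nu$ is at most $1/G$.

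\emph{The correction.} We use the standard maximal coupling. With probability
$f\coloneqq(1-\nu/\mu)^+$, evaluated at the current pair, redraw the pair from
$(\nu-\mu)^+/\eta$ using private tosses. This is a conversion $\mu\To\nu$ that
redraws with probability $\eta$. By Fano's inequality, its waste
$H(\mu)-H(\nu)$ is at most
$\eta\log(NL)+H(\mathrm{Bernoulli}(\eta))=O(S/G)$ in absolute value.
Exchanging the two laws gives a conversion $\nu\To\mu$. Now
$\lambda\To\mu\To\nu$ withdraws $P$, and $\nu\To\mu\To\lambda$ deposits $P$.
It remains to implement the correction cheaply. The next two paragraphs apply
in both directions.

\emph{Deciding whether to redraw.} The number $f$ is accessible, because
$\Lambda$ cancels. If $a_i<M/G$, toss a coin of bias $f$ directly. This case
has probability at most $2N/G$ under either law.

If $a_i\geq M/G$, then both $\mu(i,x')$ and $\nu(i,x')$ are at least
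$(1-1/G)\lambda(x')a_i/M$, so \eqref{eq:close} gives $f\leq4/G$. Here we use a
private \emph{timer} $(U,V)$, which is a uniform state in the sense of
\cite{DS26a}. It starts with $V=G/4$ and a fresh uniform integer $U\in[0,V)$.
\begin{itemize}
\item If $U=V-1$, redraw with probability $fV\leq1$, and restart the timer.
\item Otherwise do not redraw. Decrease $V$ by one, and restart the timer if
$V=G/8$.
\end{itemize}
Given all that has happened so far, $U$ is uniform in $[0,V)$. So the
conditional probability of a redraw is exactly $f$, as it would be with a
fresh coin. The first bullet has probability at most $8/G$, and the second
restarts the timer at most once in $G/8$ calls.

\emph{Redrawing.} Choose one of the $NL$ pairs uniformly, accept it with
probability $\Lambda LG(\nu-\mu)^+/2$, and repeat until a pair is accepted.
This probability is accessible, and it is at most $1$ by \eqref{eq:close}. A
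trial succeeds with probability $\Lambda G\eta/(2N)$. As the loop is entered
with probability $\eta$, a call makes at most $4N/G$ trials on average.

These rare events contribute $S^{O(1)}/G$ expected steps and private tosses
per call. The remaining time is dominated by $O(\log S)$ evaluations of the
cdf.
\end{proof}

\section{Counters to Recycle the Rounding Error} \label{sec:wheel}

In this section $K\geq4$ is a power of two. We build conversions that call
certain \emph{leftover laws}, which we assume to be served elsewhere. All
other steps are relabelings, pops, and pushes, so they have no waste.

\subsection{Serve a rare flag}

A \emph{$q$-flag} is a bit that equals $0$ with probability $q$. Let
$\Gamma_q$ be the law with masses $q^j(1-q)$ for $0\leq j<K$ and $q^K$ for
$j=K$.

\begin{lemma} \label{lem:counter}
For $0<q<1$, the $q$-flag can be served with one register of $\log K$ bits,
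called a \emph{counter}. A call makes at most one call to $\Gamma_q$, and does
so with probability at most $1-q+1/K$.
\end{lemma}

\begin{proof}
The counter $C$ takes the value $j\in\{0,\dotsc,K-1\}$ with probability
$q^j/\Sigma$, where $\Sigma\coloneqq\sum_{j<K}q^j$. Withdraw a flag as
follows.
\begin{itemize}
\item If $C>0$, decrease $C$ by one and return $0$.
\item If $C=0$, withdraw $j$ from $\Gamma_q$. If $j<K$, set $C\coloneqq j$ and
return $1$. If $j=K$, set $C\coloneqq K-1$ and return $0$.
\end{itemize}
For every $j<K$, the pair (counter, flag) now equals $(j,0)$ with probability
$q^{j+1}/\Sigma$ and $(j,1)$ with probability $q^j(1-q)/\Sigma$. This is the
required product law. Each pair arises in exactly one way, so the procedure is
a branch followed by a relabeling, and its reversal deposits a flag. Finally,
$(1-q)\Sigma+q^K=1$, so the second bullet has probability
$1/\Sigma=1-q+q^K/\Sigma\leq1-q+1/K$.
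\end{proof}

Note that the counter never reads the number $q$. Only the server of $\Gamma_q$
needs it.

\subsection{Repair a law without loss}

The maximal coupling forgets whether it redrew, and what it replaced. With
counters we can return both to the reservoir.

\begin{lemma} \label{lem:repair}
Let $\mu$ and $\nu$ be laws on a finite set, at total variation distance
$\eta>0$. There are conversions $\mu\To\nu$ and $\nu\To\mu$ that use one
counter for each value $q\in(0,1)$ taken by $\min(\mu,\nu)/\max(\mu,\nu)$. The
leftover laws are the corresponding $\Gamma_q$ and the two \emph{residual
laws} $(\mu-\nu)^+/\eta$ and $(\nu-\mu)^+/\eta$. Each conversion makes at most
$4$ leftover calls, and at most $4\eta+2/K$ on average.
\end{lemma}

\begin{proof}
By symmetry it suffices to convert $y\sim\mu$. Put
$\kappa\coloneqq\min(\mu,\nu)$.
\begin{itemize}
\item Branch on $y$ and withdraw a $(\kappa(y)/\mu(y))$-flag.
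\item Branch on the flag. If it is $1$, deposit $y$ with law
$(\mu-\kappa)/\eta$, and withdraw a new $y$ with law $(\nu-\kappa)/\eta$.
\item Branch on $y$ and deposit the flag as a $(\kappa(y)/\nu(y))$-flag.
\end{itemize}
After the first step, $(y,0)$ has mass $\kappa(y)$ and $(y,1)$ has mass
$\mu(y)-\kappa(y)$. So the deposit in the second step receives the stated law.
After the second step, these masses are $\kappa(y)$ and $\nu(y)-\kappa(y)$. So
$y\sim\nu$, and the last deposit also receives the stated law.

Flags with $q\in\{0,1\}$ are constant and need no counter. In the first step
and in the third, the mean of $1-q$ is $\eta$. By Lemma~\ref{lem:counter},
each of them makes at most $\eta+1/K$ leftover calls on average. The second
step makes $2\eta$.
\end{proof}

\subsection{A sampler with few likelihood ratios}

To use Lemma~\ref{lem:repair} in small memory, we need an approximate sampler
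whose likelihood ratio takes few values. Its residual laws must also be simple
enough for the bank. The next construction meets both needs.

\begin{lemma}[the wheel] \label{lem:wheel}
Let $P$ have $N$ positive masses, where $2\leq N\leq K$. Then $P$ can be
served with one register of $O(\log K)$ bits and at most $2N$ counters. There
are $O(K)$ leftover laws, each with $K^{O(1)}$ outcomes. A call makes at most
$4$ leftover calls, and $O(1/K)$ on average. Apart from these, it pops or
pushes at most one string, of $O(\log K)$ bits.
\end{lemma}

\begin{proof}
Let $\gamma\coloneqq1+1/K$, and let $J\leq K$ be the least integer with
$\gamma^J\geq2$. For $0\leq c<J$, put $\ell_c\coloneqq K^2\gamma^c<2K^2$ and
fix an integer $M_c\in[\ell_c-3,\ell_c-1]$. Let $Q_c$ give mass $1/\ell_c$ to
each of $0,\dotsc,M_c-1$, and the remaining mass to a symbol $\bot$. The
register holds $(c,Z)$, where $c$ is uniform and $Z\sim Q_c$ given $c$.

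\emph{Rounding the masses.} Call $i$ \emph{common} if $P_i\geq K^{-2}$. For
common $i$, take $k_i\geq1$ with $2^{k_i}P_i\in[1,2)$, and let
$d_i\coloneqq\lfloor\log_\gamma(2^{k_i}P_i)\rfloor<J$. For other $i$, let
$d_i\coloneqq0$. Outcome $i$ will turn $c$ into $c'\coloneqq(c+d_i)\bmod J$.

For common $i$, put $k\coloneqq k_i$ if $c+d_i<J$, and $k\coloneqq k_i-1$
otherwise. Both $2^{-k_i}\gamma^{d_i}/P_i$ and $2/\gamma^J$ lie in
$(1/\gamma,1]$. Therefore
\begin{equation} \label{eq:ratio}
  q\coloneqq\frac{2^{-k}\ell_{c'}}{P_i\,\ell_c}\in(\gamma^{-2},1].
\end{equation}
This number depends only on $i$ and on whether $c+d_i<J$.

\emph{The approximate step.} Branch on $c$. Put
$\sigma_i\coloneqq\lfloor K^2(P_1+\dotsb+P_i)\rfloor/K^2$ and
$b_i\coloneqq\lfloor M_c\sigma_i\rfloor$. Let
\[
  e_i\coloneqq\min\bigl(b_i-b_{i-1},\ \lfloor M_{c'}/2^k\rfloor\bigr)
\]
for common $i$, and let $e_i\coloneqq0$ for other $i$. If
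$b_{i-1}\leq Z<b_{i-1}+e_i$ for some $i$, pop a $k$-bit integer $v$ and
replace $Z$ by the pair $(i,Z')$, where $Z'\coloneqq2^k(Z-b_{i-1})+v$. Call
every other value of $Z$, including $\bot$, \emph{bad}, and leave it
unchanged.

This is a reversible conversion $Q_c\To\mu_c$. The law $\mu_c$ gives mass
$2^{-k}/\ell_c$ to each pair $(i,Z')$ with $0\leq Z'<2^ke_i$. Its remaining
mass $\eta_c\coloneqq1-\sum_ie_i/\ell_c$ lies on the bad values.

For common $i$ we have $b_i-b_{i-1}\geq M_cP_i-3\geq\ell_cP_i-6$, and
\eqref{eq:ratio} gives $\lfloor M_{c'}/2^k\rfloor\geq q\ell_cP_i-4$. Hence
$e_i\geq\gamma^{-2}\ell_cP_i-6$. Since $\bot$ is bad, it follows that
\begin{equation} \label{eq:eta}
  \frac1{2K^2}\leq\eta_c
  \leq1-\gamma^{-2}\Bigl(1-\frac N{K^2}\Bigr)+\frac{6N}{K^2}\leq\frac9K.
\end{equation}

\emph{The repair.} The target is $\nu_c(i,Z')\coloneqq P_iQ_{c'}(Z')$, with no
mass on bad values. Since $2^ke_i\leq M_{c'}$, equation \eqref{eq:ratio} shows
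that $\mu_c=q\nu_c\leq\nu_c$ on every pair in the support of $\mu_c$. So the
two laws are at distance exactly $\eta_c$. Apply Lemma~\ref{lem:repair}. It
needs two counters for each common $i$, and the same counters work for all
$c$.

Finally, relabel $(c,i,Z')$ as $(i,c',Z')$. This triple has mass
$P_iQ_{c'}(Z')/J$. So $i\sim P$, and $(c',Z')$ is independent of $i$ and has
the law of the register. We have withdrawn $P$. The same conversions in the
opposite direction and order deposit $P$. The bound on leftover calls follows
from \eqref{eq:eta} and Lemma~\ref{lem:repair}.
\end{proof}

\begin{lemma} \label{lem:fast}
Let $K=S^5$ and $N\leq S$. Suppose that each $P_i$ is a product of at most
$\log S$ fractions of $O(S)$ bits, each of which can be fetched in $O(S^2)$
steps without jumps. Then the wheel can be implemented so that the following
hold.
\begin{itemize}
\item[(A)] Its tables and registers take $O((N+\sqrt S)\log S)$ bits. Apart
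from leftover calls, a call takes $O(\log S)$ expected bit operations. For
$N=2$ there is also an implementation without jumps, with $O(\log S)$ bits and
$(\log S)^{O(1)}$ steps.
\item[(B)] Its leftover laws are tame. When the bank serves them, they add
$O(1)$ expected steps per call.
\item[(C)] Its tables can be built, and its registers drawn from their laws,
in $S^{O(1)}$ expected time, with $O(S)$ extra memory and $O(N\log S)$
expected tosses.
\end{itemize}
\end{lemma}

\begin{proof}
(A) For each $i$, store $k_i$, $d_i$, $\sigma_i$, and the two counters,
marking those with $q=1$ as absent. All table entries are padded to a width
that is a power of two, so a lookup costs $O(\log S)$. Let
$\beta\coloneqq S^{1/4}$, and store the multiplication table of base-$\beta$
digits. A product of $O(\log S)$-bit numbers then takes $O(1)$ lookups and
additions, hence $O(\log S)$ bit operations.

Also store $\gamma^{\pm d\beta^j}$, for $d<\beta$ and $j<20$, to $O(\log S)$
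bits. Since $c<\beta^{20}$, a product of $20$ entries gives $\gamma^{\pm c}$
to within $K^{-3}$. This yields a number $\tilde\ell_c$ within $1/2$ of
$\ell_c$, and we define $M_c\coloneqq\lfloor\tilde\ell_c-3/2\rfloor$. Once $i$
is known, the rest of a call takes $O(1)$ such operations.

A withdrawal with $Z\neq\bot$ must also find the $i$ with $b_{i-1}\leq Z<b_i$.
Let $N'\in[N,2N)$ be a power of two. For each multiple $u\in[0,1)$ of $1/N'$,
a guide table stores the $i$ with $\sigma_{i-1}\leq u<\sigma_i$. From the
approximation of $Z\gamma^{-c}/K^2$, find such a $u$ within $O(1/N)$ of
$Z/M_c$. Start at its entry, and walk up or down by comparing $Z$ with the
$b_j$. The walk crosses boundary $j$ only if $|Z/M_c-\sigma_j|=O(1/N)$. This
event has probability $O(1/N)$, because $M_c\geq N$ and each integer value of
$Z$ has mass at most $1/M_c$. So the expected length of the walk is $O(1)$.

For the second implementation, omit the arithmetic and guide tables. Use
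schoolbook arithmetic, and compute $\tilde\ell_c$ by repeated squaring.

(B) The cdf of $\Gamma_q$ is $1-q^{j+1}$ for $j<K$, where $q$ is given by
\eqref{eq:ratio}. Up to the factor $1/\eta_c$, one residual law is $Q_c$ with
at most $N$ intervals deleted. The other is $P_iQ_{c'}(Z')$, lowered by
$2^{-k}/\ell_c$ when $Z'<2^ke_i$. Order the pairs $(i,Z')$ lexicographically.
Then $\eta_c$ and all the unnormalized cumulative masses are sums of $O(N)$
terms. By repeated squaring, each term takes $O(\log S)$ multiplications and
divisions.

The exponents are at most $K$. We divide by $P_i$ only when $P_i\geq K^{-2}$,
and $\eta_c\geq1/(2K^2)$ by \eqref{eq:eta}. So rounding errors grow by a
factor of $K^{O(1)}$, and $O(S)$-bit fixed-point arithmetic gives the required
accuracy. One evaluation takes $O(NS^2\log S)=O(S^4)$ steps, even if each
lookup is replaced by a scan. The exact masses are constant-depth formulas in
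iterated sums and products, so they are accessible. The bank adds
$O(1/K)\cdot O(S^5)=O(1)$ expected steps.

(C) The table entries are found by comparing accessible numbers. Draw $c$ by
rejection. Draw $Z$ by tossing one accessible coin for $\bot$ and then using
rejection. The binary digits of a counter are independent, and digit $j$
equals $1$ with probability $q^{2^j}/(1+q^{2^j})$. So each counter takes
$\log K$ accessible coins.
\end{proof}

\section{Proof of the Main Theorem} \label{sec:proof}

A call to a wheel costs $O(\log S)$, so we make each call produce either many
samples or much entropy. Put $\beta\coloneqq S^{1/4}$ as before, and call
outcome $i$ \emph{light} if $p_i<1/\beta$. Let $\rho$ be the total mass of the
light outcomes. The setup is as follows.
\begin{itemize}
\item Let $D'$ be $D$ with the light outcomes merged into one letter $*$. Let
$D''$ be $D$ conditioned on being light. If $\rho=0$, omit $*$ and $D''$.
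\item Let $W$ be the law of the word obtained by reading iid letters from $D'$
until the word has probability below $1/\beta$ or length $\log S$. Tabulate
these words.
\item Build wheels for $W$ and $D''$ with $K=S^5$, unless they are point
masses. Let one bank serve their leftover laws.
\item Start the stack at height $0$, and draw the registers independently from
their laws.
\end{itemize}
At most $\beta$ proper prefixes of words have any given length, and there are
at most $\beta+1$ letters. So $W$ has at most $(\beta+1)\beta\log S\leq S$
outcomes, and Lemma~\ref{lem:fast} applies to both wheels. To draw the
register of the bank, accept a uniform $x\in[L,2L)$ with probability $L/x$. By
Lemma~\ref{lem:fast}(C) and \eqref{eq:nlogS}, the setup takes $O(S)$ tosses
and $S^{O(1)}$ time in expectation.

The algorithm then repeats the following \emph{round}.
\begin{itemize}
\item Withdraw a word from $W$.
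\item Replace each $*$ in it by a withdrawal from $D''$, and print the result.
\item After every $2^{2S}$th round, \emph{flush} the stack by setting its
height to $0$.
\end{itemize}
A round makes at most $1+\log S$ calls to wheels. Hence
\begin{equation} \label{eq:round}
  \text{a round makes at most $S$ bank calls and pushes at most $S$ strings,
  each of $O(S)$ bits.}
\end{equation}

\subsection{The samples are exact}

We claim that before each round, conditioned on all earlier output, the
reservoir has law $\pi$. This holds after the setup. A round is a withdrawal,
so it leaves the reservoir with law $\pi$ and independent of what it prints. A
flush replaces the stack by fresh uniform bits at a fixed time, which also
preserves $\pi$. The claim follows by induction.

The rounds therefore print independent blocks. Each block is distributed as an
iid $D$-sequence cut at a bounded positive stopping time. The concatenation of
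such blocks is an iid $D$-sequence.

Let $\tau$ be the mean length of a block. By Wald's identity, a block has
entropy $\tau H(D)$, and $H(W)=\tau H(D')\leq\tau H(D)$. Let $T\leq t$ be the
number of rounds needed for $t$ samples. It is a stopping time for the blocks,
so
\begin{equation} \label{eq:wald}
  \tau\,\EE T\leq t+\log S.
\end{equation}

\subsection{The space complexity}

The input and the bank take $O(S)$ bits, and so does the count of rounds
modulo $2^{2S}$. The table of words and the wheel of $W$ take
$O(\sqrt S\log^3S)$ bits. The wheel of $D''$ takes $O(S)$ bits by
\eqref{eq:nlogS}. So the state of the machine, apart from the stack, fits in
$R=O(S)$ bits, where $R$ does not depend on $B$. We set
\[
  B\coloneqq R+6S.
\]
The total is $O(S)$ on every run.

\subsection{The stack seldom overflows}

A stack that fills up without new randomness has a short description. This is
unlikely, because the stack is uniform.

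\begin{lemma} \label{lem:overflow}
In each period of $2^{2S}$ rounds between flushes, an overflow occurs with
probability at most $2S\,2^{-4S}$.
\end{lemma}

\begin{proof}
Regard the push of a whole string as one instruction. Take any state in which
the machine is about to push at height $0$. Run it on the assumption that the
bank never redraws. If it completes an overflowing push before any flush and
before any pop needs a toss, record the $B$ bits of the stack just after the
first such push. These bits are determined by the starting state. So the
recorded words form a fixed set $\mathcal E$ with $|\mathcal E|\leq2^R$.

Suppose that a period contains an overflow and no redraw. Consider its first
overflowing push, and go back to the latest push, at or before it, that
started at height $0$. One exists because the period starts at height $0$. No
pop between the two needs a toss, since the next push would then start at
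height $0$. Hence the stack lies in $\mathcal E$ after the overflowing push.

By $(\star)$, the stack is uniform after any given push, conditioned on that
push being reached. It then lies in $\mathcal E$ with probability at most
$2^{R-B}=2^{-6S}$. Likewise, a bank call redraws with probability at most
$2^{-6S}$. By \eqref{eq:round}, a period has at most $S2^{2S}$ pushes and at
most $S2^{2S}$ bank calls. A union bound finishes the proof.
\end{proof}

A round pushes $O(S^2)$ bits. So overflows delete $O(S^32^{-4S})$ bits per
round on average.

\subsection{The entropy cost}

The number of tosses made by the stack equals
\[
  (\text{bits popped}-\text{bits pushed})
  +(\text{stored bits deleted by overflows and flushes})
  +(\text{final height}).
\]
Only bank calls have waste. So, conditioned on earlier output, a round
contributes $\tau H(D)+O(S^2/G)$ to the first term on average. By
\eqref{eq:wald}, the first term has mean at most
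$(t+\log S)H(D)+O(tS^2/G)$. Here $H(D)\log S=O(S)$ by \eqref{eq:nlogS}.

As $T\leq t$, the second term has mean at most $O(tS^32^{-4S})+tB2^{-2S}$. The
third term is at most $B$. The setup and the private tosses add
$O(S)+tS^{O(1)}/G$. In total, the expected number of tosses is at most
\[
  tH(D)+O(tS2^{-2S})+O(S)\leq t\,(H(D)+2^{-S})+O(S).
\]

\subsection{The time complexity}

A round makes $1+\tau\rho$ calls to wheels on average. By
Lemma~\ref{lem:fast}, each takes $O(\log S)$ expected bit operations, the bank
included. Looking up the word and printing the block take
$O(\log S+\tau(H(D)+1))$ on average.

Every word $w$ satisfies $|w|+\log(1/W(w))\geq\frac14\log S$, and every light
outcome satisfies $\log(1/p_i)\geq\frac14\log S$. Taking expectations gives
\[
  \log S\leq4\tau\,(H(D)+1)
  \qquad\text{and}\qquad
  \rho\log S\leq4H(D).
\]
So a round takes $O(\tau(H(D)+1))$ expected bit operations, also when
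conditioned on earlier output. By \eqref{eq:wald}, the first $T$ rounds take
$O((t+\log S)(H(D)+1))$.

The stack and the count of rounds have their own tapes. Popping or pushing a
bit takes $O(1)$ steps, and counting takes amortized $O(1)$ steps per round. A
flush, or the deletion of one bit in an overflow, takes $O(B)$ steps. Together
these last two contribute $O(t)$ in expectation.

\subsection{Wrap up}

The output is exact and the memory is always $O(S)$. The setup adds $S^{O(1)}$
to the time just computed, and $2^{-S}\leq\varepsilon$. This proves
Theorem~\ref{thm:main}. \qed

\section{Sampling without Random Access} \label{sec:turing}

We now prove Theorem~\ref{thm:turing}, so constants may depend on $D$. We
replace the large tables by a cascade of small wheels. Deeper levels are
slower, but they are visited far less often.

\subsection{A cascade of coins}

A \emph{coin} is a law on $\{0,1\}$ that is not a point mass. A law on $r$-bit
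strings can be served by at most $r$ calls to a list of fewer than $2^r$
coins. Withdraw the digits in order, each conditioned on the previous ones,
and deposit them in the opposite order. For $\Gamma_q$ with $K=2^j$, a list of
only $j+1$ coins suffices. One coin decides whether the outcome is $K$, and if
it is not, the $j$ binary digits of the outcome are independent.

Let $\mathcal C_2$ be a list of coins that serves $D$. For $j\geq2$,
\emph{level $j$} serves the coins of $\mathcal C_j$ as follows, with $K=2^j$.
\begin{itemize}
\item Build one wheel for each \emph{grid coin}, that is, for each bias
$1/K,\dotsc,(K-1)/K$.
\item To withdraw a coin of $\mathcal C_j$, withdraw the nearest grid coin. If
the two differ, repair the result by Lemma~\ref{lem:repair}. Deposit in the
opposite order. Here $\eta\leq1/K$, there are at most two counters, and the
residual laws are point masses.
\item Break all leftover laws into coins as above, and let $\mathcal C_{j+1}$
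list these coins.
\end{itemize}
The wheels are shared by all coins of the level. Therefore
\[
  |\mathcal C_{j+1}|\leq2(j+1)|\mathcal C_j|+2^{O(j)},
  \qquad\text{so}\qquad
  |\mathcal C_j|\leq2^{O(j\log j)}.
\]
A call at level $j$ makes $O(j)$ calls at level $j+1$ in the worst case, and
$O(j2^{-j})$ on average. By $(\star)$, the number of calls at level $j$ per
sample is at most $2^{O(j\log j)}$ in the worst case, and its mean is at most
\begin{equation} \label{eq:rate}
  2^{-j^2/2+O(j\log j)}.
\end{equation}
If the biases in $\mathcal C_j$ are fractions of at most $b$ bits, then those
in $\mathcal C_{j+1}$ have at most $2^{O(j)}b$ bits. So the biases in
$\mathcal C_j$ have $2^{O(j^2)}$ bits.

Stop the cascade at $j_*\coloneqq\lceil(\log\log S)^{2/3}\rceil$. The list
$\mathcal C_{j_*}$ has $(\log S)^{o(1)}$ coins, and their biases have
$S^{o(1)}$ bits. We can thus compute them during the setup and store them on a
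tape of the bank. Serve each of these coins by its own wheel with $K=S^5$,
using the second implementation in Lemma~\ref{lem:fast}(A). The bank serves
the leftover laws of these wheels. A round is now a single withdrawal of $D$.

\subsection{The cost of the cascade}

A level $j<j_*$ never reads the biases in $\mathcal C_j$. It needs only its
registers, the integer tables of its wheels, the directions of its repairs,
and the indices of the coins it calls. These take $2^{O(j\log j)}$ bits, local
variables included. Lay out the levels in order along one tape.

By plain scanning, a call at level $j<j_*$ takes $2^{O(j\log j)}$ steps, not
counting deeper calls. By \eqref{eq:rate}, these levels take
\[
  \sum_{j\geq2}2^{-j^2/2+O(j\log j)}=O(1)
\]
expected steps per sample. A call at level $j_*$ takes $(\log S)^{O(1)}$
expected steps, the bank included. By \eqref{eq:rate}, there are
$(\log S)^{-\omega(1)}$ such calls per sample on average. So a round takes
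$O(1)$ expected steps.

The levels occupy $(\log S)^{O(1)}$ bits in total, and their registers are
drawn as in Lemma~\ref{lem:fast}(C). Statement \eqref{eq:round} still holds.
Hence the arguments of Section~\ref{sec:proof} for exactness, overflow,
entropy, and the upkeep of the stack apply with $\tau=1$. We obtain a machine
without jumps that uses $O(S)$ cells. It prints $t$ samples with at most
$t(H(D)+2^{-S})+O(S)$ tosses and $O(t)+S^{O(1)}$ steps in expectation.

\subsection{Let the precision grow}

Let $S_0$ be a large constant power of $16$, and put $S_e\coloneqq16^eS_0$. In
epoch $e=0,1,\dotsc$, start the machine afresh with $S=S_e$ and print exactly
$2^{S_e}$ samples. The epochs are independent, so the output is iid. Any
initial part of epoch $e$ exceeds its entropy by $O(S_e)$ expected tosses.

If sample $t$ falls in epoch $e\geq1$, then $t>2^{S_{e-1}}$, so
$S_e\leq16\log t$. The memory used so far is $O(S_e)=O(\log t)$. The expected
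excess of tosses is $O(S_0+\dotsb+S_e)=O(\log t)$. The expected time is
$O(t)+(\log t)^{O(1)}=O(t)$. This proves Theorem~\ref{thm:turing}. \qed

\section{Conclusion}

For iid sampling from a rational distribution, approaching the entropy bound
costs memory, but it does not change the order of the amortized time. High
precision is needed only for rare events, and counters keep an exact account
of everything in between.

We have not optimized the constants or the setup, and we make no claim of
practical speed. Our time bounds are amortized. It would be interesting to
know whether a comparable bound holds for the delay before each sample, and
how much of the speedup survives when the distribution changes online or the
source is a biased coin.

\end{document}
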